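# How Slow Can Interweaving Be? Design-Free Convergence Rates for Centered, Non-Centered, and Interwoven Probit Samplers

Claude

*Autonomous unpublished manuscript*

Yu and Meng (2011) found their ancillarity–sufficiency interweaving strategy (ASIS) slightly slower than the optimal parameter-expanded algorithm (PX-DA) on one probit dataset. This article compares the samplers on their worst datasets. For any design, any responses, and any log-concave prior giving a proper posterior, we prove that ASIS with exact conditional draws has relaxation time at most $C(1+\bar D)$. Here $\bar D$ is the posterior mean deviance and $C$ is an absolute constant. Under a flat or centered Gaussian prior this is $O(n)$ for $n$ observations, whatever the covariates and the number $p$ of coefficients. Under the flat prior the order $n$ is attained, whereas PX-DA and the Albert–Chib algorithm can be arbitrarily slow with $n=4$ and $p=2$. For the logit link the corresponding worst-case order of ASIS is $n^2$. We then show that, for the probit link, centering some observations and not others gives relaxation time $O(\sqrt{n/\log n}+p\log^2 n)$, when the choice is made from the posterior means and standard deviations of the linear predictors. For fixed $p$ and the flat prior, no observation-wise partial non-centering, alone or interwoven with another, has a smaller worst-case order. The bounds count iterations, and the coordinate-wise shortcut for the ancillary step does not inherit them.

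**Key Words:** Ancillary augmentation; Conductance; Deviance; Imbalanced data; Localization; Partial non-centering; Probit regression; Slice sampler; Spectral gap.

## 1. THE WORST DATASET TELLS A DIFFERENT STORY

Probit regression is the standard test of a data augmentation (DA) method. The algorithm of Albert and Chib (1993) imputes latent Gaussian scores, which form a sufficient augmentation (SA). The Haar PX-DA algorithm (Liu and Wu 1999; van Dyk and Meng 2001) adds a random rescaling of the scores. Yu and Meng (2011, sec. 4.1) instead interwove the SA with the ancillary augmentation (AA) formed by the latent errors. On their lupus data ASIS, with a coordinate-wise ancillary step, came a close second to PX-DA.

The theory has concentrated on the first two samplers. Roy and Hobert (2007) proved their geometric ergodicity under the flat prior, and Chakraborty and Khare (2017) treated Gaussian priors. Qin and Hobert (2019) and Lee and Zhang (2024) obtained quantitative bounds for the Albert–Chib chain. The cleanest is that of Ascolani and Zanella (2025). For design matrix $X$ and prior covariance $\Sigma_0$, the mixing time is at most $2+\lambda_{\max}(X\Sigma_0X^\top)$ times a logarithmic factor. This is free of the design for a $g$-prior, but it is unbounded over designs for a fixed $\Sigma_0$ and infinite in the flat limit. Slow mixing is a real phenomenon for imbalanced responses (Johndrow et al. 2019). Zens, Frühwirth-Schnatter, and Wagner (2024) showed empirically that a location expansion helps, and Ascolani and Zanella remarked that they expect interweaving to help too.

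Much less is known about the ancillary half. As explained below, it is the product slice sampler with one auxiliary variable per observation (Damien, Wakefield, and Walker 1999). Roberts and Rosenthal (1999) gave sufficient conditions for geometric ergodicity of such samplers. The spectral gap bounds of Natarovskii, Rudolf, and Sprungk (2021) concern a single auxiliary variable.

Interweaving is meant as insurance against a bad parameterization, so it is natural to ask: *over all datasets of size $n$, how slow can ASIS be?* The answer is finite, and it comes entirely from the ancillary half. We know of no earlier convergence bound for a probit DA sampler that is uniform over designs under a flat or fixed Gaussian prior. Table 1 summarizes the findings.

**Table 1.** Order of the worst relaxation time over datasets of size $n$ with a proper posterior (flat prior, fixed $p\ge2$, exact conditional draws, $n\to\infty$).

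| Sampler | Worst case |
|---|---|
| Probit: Albert–Chib or Haar PX-DA | $\infty$ |
| Probit: AA or ASIS | $n$ |
| Probit: best observation-wise centering for the dataset | $\sqrt{n/\log n}$ |
| Logit: AA or ASIS | $n^2$ |

Section 2 defines the samplers, solves a toy model, and states the deviance bound. Section 3 gives the worst cases. Section 4 improves on ASIS by centering observation by observation. Section 5 proves the general inequality behind these results, and Section 6 discusses limitations. The remaining proofs are in the Appendix.

## 2. DEFINING THE SAMPLERS AND EXPLAINING THE BOUND

### 2.1 SUFFICIENT, ANCILLARY, AND SPLIT SCHEMES

Let $Y_i=\pm1$ be responses, $X_i$ be row vectors of covariates, and $\theta\in\mathbf R^p$. Call $z_i=z_i(\theta)=Y_iX_i\theta$ the *signed predictor*. After each latent score is multiplied by $Y_i$, the model is
$$\phi_i=z_i+\eta_i,\qquad \eta_i\overset{\text{iid}}{\sim}N(0,1),$$
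and the data say that $\phi_i>0$ for $i=1,\dots,n$. With $V=-\log\Phi$, the deviance and the posterior are
$$D(\theta)=2\sum_{i}V(z_i),\qquad \pi(\theta)\propto p_0(\theta)e^{-D(\theta)/2}.$$
Throughout, *the prior $p_0$ is log-concave, possibly improper, and $\pi$ is proper.* Expectations are posterior expectations. As in Spiegelhalter et al. (2002), put $\bar D=\mathrm ED(\theta)$ and $p_D=\bar D-D(\mathrm E\theta)$.

Each $w\in\mathbf R^n$ defines a partially non-centered scheme (Papaspiliopoulos, Roberts, and Sköld 2007),
$$T^w_i=\phi_i-w_iz_i,\qquad i=1,\dots,n.$$
Its DA algorithm draws $T^w|\theta$ and then $\theta|T^w$. The choice $w\equiv0$ is the SA and $w\equiv1$ is the AA. If $w_i=0$ on a set $S$ and $w_i=1$ elsewhere, we speak of the *split scheme that centers $S$*. For this scheme,
$$p(\theta|T^w)\propto p_0(\theta)\exp\Big\{-\frac12\sum_{i\in S}(\phi_i-z_i)^2\Big\}\prod_{i\notin S}1\{z_i>-\eta_i\}. \tag{2.1}$$
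Given $\theta$, the variables $V(-\eta_i)-V(z_i)$ are independent standard exponentials. This identifies the AA chain with the product slice sampler.

Interweaving $T^w$ with $T^{w'}$ means drawing $T^w|\theta$, then $T^{w'}|T^w$, and then $\theta|T^{w'}$. ASIS interweaves the SA with the AA. All draws are exact until Section 6.

We measure speed by the *relaxation time*
$$\tau=\min\{t\ge1:\mathcal R(\theta^{(0)},\theta^{(t)})\le1/2\},$$
where $\mathcal R$ is the maximal correlation under stationarity. For a DA algorithm with geometric rate $r$, it has the order of $1/(1-r)$. The letters $c$ and $C$ denote positive absolute constants, and $a\asymp b$ means $ca\le b\le Ca$.

### 2.2 A TOY MODEL

**Proposition 1.** *Consider the intercept-only model with a flat prior and $k$ minority responses, $1\le k\le n/2$. Then*
$$\tau_{SA}\asymp\frac{n}{k\log(n/k)},\qquad \tau_{AA}\asymp k,\qquad \tau_{ASIS}\asymp\min\Big\{k,\frac{n}{k\log(n/k)}\Big\}.$$
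*Moreover, for all $w,w'\in\mathbf R^n$, the sampler interweaving $T^w$ with $T^{w'}$ has $\tau\ge c\,\tau_{ASIS}$. This includes the DA algorithm for $T^w$, as the case $w=w'$.*

Thus ASIS does remove the imbalance problem in this model: its relaxation time is bounded in $n$ when $k$ is fixed. It is also bounded for balanced data. The hardest case lies between the two, at $k\asymp\sqrt{n/\log n}$.

### 2.3 THE DEVIANCE BOUND

**Theorem 1.** *For every probit dataset and every log-concave prior giving a proper posterior,*
$$\max\{\tau_{AA},\tau_{ASIS}\}\le C(1+\bar D),$$
*and both chains have $L^2$ geometric rate at most $1-c/(1+\bar D)$. If the prior is flat, or proper and symmetric about zero, then $\bar D<4n$. If it is flat, then also $\bar D\le\hat D+2p$, where $\hat D=\min D$.*

The covariates enter only through the fit. Nearly separated data, which can stall the SA chain, have a small deviance and are therefore easy for ASIS. The bound also controls a cold start.

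**Corollary 1.** *Assume the flat prior and let $0<\varepsilon<1$. Start at any $\theta_0$, make one AA iteration, and then run ASIS. The total variation distance to $\pi$ is at most $\varepsilon$ after*
$$C(\hat D+p)\{D(\theta_0)-\hat D+p\log(n/\varepsilon)\}$$
*iterations. For $\theta_0=0$ this is at most $Cn\{n+p\log(n/\varepsilon)\}$.*

### 2.4 WHY THE DEVIANCE?

Write $\lambda=-V'=\Phi'/\Phi$. Sampford (1953) showed that $0<V''<1$ and that $V''$ is decreasing. Therefore
$$\lambda(z)^2=\int_z^\infty2\lambda V''\le2V''(z)V(z). \tag{2.2}$$

A heuristic for $p=1$ shows how this is used. Let $z_i=a_i\theta$. The constraints in (2.1) arrive at total rate $\sum|a_i|\lambda(z_i)$, so an AA step has about the reciprocal length. The posterior has width about $\{\sum a_i^2V''(z_i)\}^{-1/2}$. A random walk with such steps crosses it in about
$$\frac{\{\sum|a_i|\lambda(z_i)\}^2}{\sum a_i^2V''(z_i)}\le\sum_i\frac{\lambda(z_i)^2}{V''(z_i)}\le D(\theta)$$
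iterations. The Cauchy–Schwarz inequality has removed the covariates. Section 5 gives a rigorous version that holds in every dimension.

## 3. WORST CASES

### 3.1 THE PROBIT LINK

**Theorem 2.** *Assume the flat prior.*

*(a) For $p=2$ and each $n\ge4$, the relaxation times of the Albert–Chib and Haar PX-DA algorithms are unbounded over datasets with a proper posterior.*

*(b) For $p=1$ and all integers $1\le k<n/2$, there is a dataset of size $n$ with $\tau_{ASIS}\asymp\tau_{AA}\asymp\bar D\asymp k$.*

Part (a) uses two nearly separated groups of observations. One global rescaling cannot change the relative size of their coefficients. Part (b) shows that Theorem 1 is sharp at every order of deviance between $1$ and $n$.

### 3.2 THE LOGIT LINK

Now give the errors $\eta_i$ the logistic distribution function $\Psi$, and define $V$, $\bar D$, and the schemes accordingly. Inequality (2.2) fails, and so does its consequence.

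**Theorem 3.** *For the logit link and any log-concave prior giving a proper posterior, $\max\{\tau_{AA},\tau_{ASIS}\}\le C(1+\bar D)^2$. Under the flat prior this is at most $Cn^2$, and for $p=2$ and each $n\ge5$ there is a dataset with $\tau_{ASIS}\ge cn^2$.*

The lower bounds on $\tau$ in Proposition 1 and Theorems 2 and 3 extend to larger $p$. For each additional coefficient $\theta_j$, append two observations with signed predictors $\pm\theta_j$. The added block is a posteriori independent of the rest, so the same test functions apply.

## 4. CENTERING OBSERVATION BY OBSERVATION

Return to the probit link. In the example for Theorem 2(b), many ordinary observations hold back the AA. At the same time, well-classified observations with enormous covariates hold back the SA. Both obstacles act on the same coefficient, so interweaving escapes neither. A split scheme can escape both.

Choosing the parameterization component by component is an old idea (e.g., Meng and van Dyk 1998). Here it yields a guarantee for all datasets. Let $\mu_i$ and $\sigma_i$ be the posterior mean and standard deviation of $z_i$.

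**Theorem 4.** *Let $n\ge4$, and define $\xi_n$ by $\Phi(-\xi_n)=(n\log n)^{-1/2}$. For every probit dataset and every log-concave prior giving a proper posterior, the split scheme that centers*
$$S=\{i:\mu_i+\sigma_i\log n\le\xi_n\}$$
*satisfies*
$$\tau\le C\big\{\sqrt{n/\log n}+p_D\log^2n\big\},\qquad\text{where } p_D\le2p.$$

The rule centers an observation unless it might be classified with great confidence. The threshold $\xi_n$ grows like $\sqrt{\log n}$.

Under the flat prior, Proposition 1 with $k\asymp\sqrt{n/\log n}$ gives a matching lower bound. It applies to all weights $w$, even data-dependent ones, and to any two such schemes interwoven. The worst-case order in Theorem 4 is therefore optimal in this class whenever $p=O(\sqrt n/\log^{5/2}n)$.

## 5. A GENERAL BOUND FOR SPLIT SCHEMES

### 5.1 RELAXATION TIMES AND DIRICHLET FORMS

For a DA scheme $T$, let $\theta'$ be the result of one iteration from $\theta\sim\pi$. Since $\theta$ and $\theta'$ are i.i.d. given $T$,
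$$\mathcal E(f)\equiv\mathrm E\operatorname{Var}\{f(\theta)|T\}=\inf_g\mathrm E\{f(\theta)-g(T)\}^2=\mathrm E\{f(\theta')-f(\theta)\}_+^2. \tag{5.1}$$
The geometric rate satisfies $1-r=\inf_f\mathcal E(f)/\operatorname{Var}f$ (Liu, Wong, and Kong 1994).

The next lemma is a computation with two projections, in the spirit of solidarity results for Gibbs samplers (e.g., Mak and Hobert 2026). It is needed because interwoven chains need not be reversible.

**Lemma 1.** *For two jointly defined schemes $T_1,T_2$ with forms $\mathcal E_1,\mathcal E_2$, put $\delta=\inf_f\{\mathcal E_1(f)+\mathcal E_2(f)\}/\operatorname{Var}f$. The interwoven sampler has geometric rate at most $(1-\delta/3)^{1/2}$, and $\tau\asymp1/\delta$.*

*Proof.* Let $P,P_1,P_2$ be the conditional expectations given $\theta,T_1,T_2$, and let $Q_j=I-P_j$. The forward operator on $L_0^2(\pi)$ is $\mathbf F=PP_1P_2$, and $\mathcal R(\theta^{(0)},\theta^{(t)})=\|\mathbf F^t\|$. Put
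$$N(f)^2=\|Q_1f\|^2+\|Q_2f\|^2=\mathcal E_1(f)+\mathcal E_2(f).$$
Because $\|Q_1f\|\le\|Q_1P_2f\|+\|Q_2f\|$,
$$\|f\|^2-\|\mathbf Ff\|^2\ge\|Q_2f\|^2+\|Q_1P_2f\|^2\ge N(f)^2/3. \tag{5.2}$$
Hence $\|\mathbf F\|^2\le1-\delta/3$, which gives both upper bounds.

For the lower bound,
$$\langle f,g-\mathbf Fg\rangle=\langle Q_1f,Q_1g\rangle+\langle Q_2f,Q_2g\rangle-\langle Q_1f,Q_2g\rangle\le2N(f)N(g).$$
Let $\|f\|=1$. By (5.2), $\sum_{s\ge0}N(\mathbf F^sf)^2\le3$. Summing the last display over $g=\mathbf F^sf$, $0\le s<t$, gives $1-\langle f,\mathbf F^tf\rangle\le2N(f)\sqrt{3t}$. Thus $\tau\ge1/(48\delta)$. $\square$

In particular, $\tau_{ASIS}\le C\min\{\tau_{SA},\tau_{AA}\}$.

### 5.2 THE PROBLEM ON A LINE

Call a probability measure $\nu$ a *needle* if it lies on a line $\theta=\theta_0+xh$ and has density $q=e^{-U}$ on an open interval of $x$, where
$$U(x)=\psi(x)+\sum_iV\{z_i(x)\},\qquad\psi\text{ convex}.$$
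Write $a_i=dz_i/dx$. Let $H$ be the distribution function of $x$ and $m$ its median, and put
$$b=\frac1{2q(m)},\qquad\rho=\frac{\min(H,1-H)}{q}.$$

Since $H$ and $1-H$ are log-concave, $q/H$ decreases and $q/(1-H)$ increases. This gives $\rho\le b$ and $q\le1/b$. Each side of $m$ has mass $1/2$ and density at most $1/b$, so
$$\mathrm E_\nu(x-m)_\pm\ge b/8,\qquad\mathrm E_\nu(x-m)_\pm^2\ge b^2/24. \tag{5.3}$$
Convexity of $U$ gives, for either one-sided derivative,
$$-q/H\le U'\le q/(1-H),\qquad\text{and so }|U'(m)|\le1/b. \tag{5.4}$$

**Lemma 2.** *On every needle, and for every set $I$ of observations,*
$$\rho(x)\sum_{i\in I}|a_i|\lambda\{z_i(x)\}\le2+b\sum_{i\in I}|a_i|\lambda\{z_i(m)\}, \tag{5.5}$$
$$b^2\sum_{i=1}^na_i^2V''\{z_i(m)\}\le40. \tag{5.6}$$

*Proof.* For (5.5), assume by symmetry that $x\ge m$. The terms with $a_i>0$ are no larger at $x$ than at $m$. Each term with $a_i<0$ is the derivative of a convex summand of $U$. By (5.4), these terms increase from $m$ to $x$ by a total of at most
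$$U'(x)-U'(m)\le1/\rho(x)+1/b.$$
Multiplying by $\rho(x)\le b$ proves (5.5).

For (5.6), take $x=m+b/4$. As $q\le1/b$, we have $1-H(x)\ge1/4$. So $x$ lies in the interval, and (5.4) gives $U'(x)-U'(m)\le5/b$. When $a_i<0$, the function $V''\{z_i(\cdot)\}$ is increasing. Hence
$$\frac b4\sum_{a_i<0}a_i^2V''\{z_i(m)\}\le\frac5b.$$
The terms with $a_i>0$ are handled in the same way at $m-b/4$. $\square$

**Lemma 3.** *Let $\theta$ be drawn from a needle $\nu$, and let $T|\theta$ be the split scheme that centers $S$. Put*
$$M=2+\frac b2\Big(\sum_{i\in S}a_i^2\Big)^{1/2}+b\sum_{i\notin S}|a_i|\lambda\{z_i(m)\}. \tag{5.7}$$
*If $\nu(A)\le1/2$ and $0\le g\le1$, then*
$$\mathrm E_\nu\{1_A(\theta)-g(T)\}^2\ge\frac{\nu(A)}{4+12M}.$$

*Proof.* Given $\theta$, the coordinates of $T$ are independent. For $i\notin S$, the laws of $\eta_i$ at predictor values $z<z'$ have total variation distance
$$1-\Phi(z)/\Phi(z')\le V(z)-V(z').$$
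For $i\in S$, the laws of $\phi_i$ form an exponential family with cumulant function $z^2/2-V(z)$. Their Kullback–Leibler divergence is therefore at most $(z-z')^2/2$.

Apply Pinsker's inequality to the centered coordinates jointly. It follows that $u(x)=\mathrm E\{g(T)|x\}$ is locally Lipschitz, with
$$|u'(x)|\le\frac12\Big(\sum_{i\in S}a_i^2\Big)^{1/2}+\sum_{i\notin S}|a_i|\lambda\{z_i(x)\}.$$
By (5.5), $\rho|u'|\le M$. By Jensen's inequality, it suffices to bound $e=\mathrm E_\nu(1_A-u)^2$ from below.

Define $\chi$ on $[0,1]$ by $\chi(0)=0$ and $\chi'(u)=12\min(u,1-u)^2$. Then $\chi(1)=1$, and for $j\in\{0,1\}$,
$$|j-\chi(u)|\le4(j-u)^2,\qquad\chi'(u)\le12(j-u)^2.$$
Let $\gamma=\chi\{u(m)\}$. By Fubini's theorem,
$$\mathrm E_\nu|\chi(u)-\gamma|\le\int\chi'(u)|u'|\rho q\,dx\le12Me.$$
Since $\nu(A)\le1/2$, we conclude that $\nu(A)\le\mathrm E_\nu|1_A-\gamma|\le4e+12Me$. $\square$

### 5.3 FROM LINES TO THE POSTERIOR

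We use two published results.

*Cheeger's inequality* (Lawler and Sokal 1988). Suppose a stationary reversible chain satisfies $\Pr(\theta\in A,\theta'\notin A)\ge\kappa\pi(A)$ whenever $\pi(A)\le1/2$. Then its spectral gap is at least $\kappa^2/2$.

*Localization* (Lovász and Simonovits 1993, in the form of Klartag 2017, thm. 1.2). Let $\Omega\subset\mathbf R^p$ be open and convex, $p\ge2$. Let $f$ satisfy $\int_\Omega f=0$ and $\int_\Omega(1+|\theta|)|f|<\infty$. Then Lebesgue measure on $\Omega$ is a mixture of measures, almost every one of which gives $f$ integral zero and is either a point mass or has a log-concave density on an interval of a line.

Combining localization with conductance is standard. Here we localize the DA step itself, and then average the resulting bounds over the needles.

**Theorem 5.** *For every probit dataset, log-concave prior giving a proper posterior, set $S$, and real $\xi$, the split scheme that centers $S$ has $1-r\ge10^{-5}/K$, where*
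$$K=\frac1{V''(\xi)}+\sum_{i\in S}\mathrm E(z_i-\xi)_+^2+\sum_{i\notin S}\mathrm EV(z_i).$$

*Proof.* Fix a Borel set $A$ with $0<\alpha=\pi(A)\le1/2$. Apply localization to $f=(1_A-\alpha)\pi$ on the interior of the support of $\pi$. Point masses do not occur, because $f$ never vanishes there. Multiplying the measures by $\pi$ and normalizing gives
$$\pi=\int\nu\,W(d\nu),$$
where $W$ is a probability measure on needles and $\nu(A)=\alpha$ for almost all $\nu$. If $p=1$, simply take $\nu=\pi$. Define $K_\nu$ like $K$, but with expectations under $\nu$. Then $K_\nu\ge1$ and $\int K_\nu\,dW=K$.

We now bound (5.7). Since $V\{z_i(x)\}\ge V\{z_i(m)\}$ with probability at least $1/2$, the Cauchy–Schwarz inequality, (2.2), and (5.6) give
$$\Big(b\sum_{i\notin S}|a_i|\lambda\{z_i(m)\}\Big)^2\le80\sum_{i\notin S}V\{z_i(m)\}\le160\sum_{i\notin S}\mathrm E_\nu V(z_i).$$
For $i\in S$, use (5.6) for the terms with $z_i(m)\le\xi$. For the others, use $(z_i-\xi)_+\ge\{a_i(x-m)\}_+$ and (5.3). This gives
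$$b^2\sum_{i\in S}a_i^2\le\frac{40}{V''(\xi)}+24\sum_{i\in S}\mathrm E_\nu(z_i-\xi)_+^2.$$
Consequently $M\le2+\sqrt{170K_\nu}$, and $4+12M\le185\sqrt{K_\nu}$.

Take $g(T)=\Pr(\theta\in A|T)$, computed under $\pi$. The law of $T$ given $\theta$ is the same on every needle. Lemma 3 and Jensen's inequality therefore give
$$\Pr(\theta\in A,\theta'\notin A)=\mathrm E\{1_A-g(T)\}^2\ge\int\frac{\alpha\,W(d\nu)}{185\sqrt{K_\nu}}\ge\frac{\alpha}{185\sqrt K}. \tag{5.8}$$
Cheeger's inequality completes the proof. $\square$

The tails need no drift condition. Some needles lie where the deviance is huge, but every needle gives $A$ the same mass, so only the average of $K_\nu$ matters.

## 6. LIMITATIONS AND OPEN PROBLEMS

Our bounds count iterations, and their constants are too crude for numerical use. An exact AA step under the flat prior is a uniform draw from a polytope, which is costly unless $p$ is small.

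Yu and Meng replaced this draw by one sweep of coordinate moves. That shortcut has no design-free guarantee. Take signed predictors $(u,-\epsilon u,v,-v)$ with $u=\theta_1+\theta_2$ and $v=\theta_1-\theta_2$. A coordinate move changes $u$ and $v$ by equal absolute amounts, and the posterior of $v$ is free of $\epsilon$. Also $\operatorname{Var}(u|\phi)\le1$. Thus one iteration changes $\epsilon u$ by $o_P(1)$ as $\epsilon\to0$. But $\epsilon u$ has a nondegenerate limit (Appendix A.3), so $\tau\to\infty$.

Other inexact steps keep a guarantee. Suppose the draw is replaced by a kernel that preserves $p(\theta|\eta)$ and has $L_0^2$ norm at most $1-\gamma$ for every $\eta$. Its operator $R$ on the joint space satisfies $\|Rf\|^2\le\|f\|^2-\gamma\mathcal E_{AA}(f)$, so $\tau\le C(1+\bar D)/\gamma$. See Qin, Ju, and Wang (2023) for comparisons of this kind. The affine-invariant walk of Kannan and Narayanan (2012) is a natural candidate. Whether a step costing $O(np)$ can retain a design-free bound is open.

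The set $S$ in Theorem 4 depends on posterior moments, which in practice would come from a pilot run. We have not analyzed the effect of estimating them. We also do not know whether the term $p_D\log^2n$ is necessary. Removing it would make $\sqrt{n/\log n}$ the optimal order in every dimension.

## APPENDIX: REMAINING PROOFS

We use the standard Mills ratio estimates: for $z\ge0$,
$$V(z)\asymp\Phi(-z),\quad\lambda(z)\asymp(1+z)\Phi(-z),\quad V''(z)\asymp(1+z)^2\Phi(-z),\quad\lambda(-z)\asymp1+z. \tag{A.1}$$
We also use the fact that a density bounded by $L$ has variance at least $1/(12L^2)$.

### A.1 PROOF OF THEOREM 1 AND COROLLARY 1

Theorem 5 with $S=\emptyset$ and $\xi=0$ gives $1-r_{AA}\ge c/(1+\bar D)$. Lemma 1 gives the remaining statements about convergence.

To bound $\bar D$, recall that a log-concave density $e^{-U}$ on $\mathbf R^d$ satisfies
$$\mathrm EU\le U(\theta_0)+d\qquad\text{for all }\theta_0. \tag{A.2}$$
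Indeed, for $0<s<1$, convexity and Jensen's inequality give
$$(1-s)^{-d}=\int e^{-U\{(1-s)\theta+s\theta_0\}}d\theta\ge e^{s\{\mathrm EU-U(\theta_0)\}},$$
and we let $s\to0$.

For the flat prior, (A.2) says that $\bar D\le D(\theta_0)+2p$ for all $\theta_0$. Propriety forces $p\le n$, and $D(0)=2n\log2$, so $\bar D<4n$.

For a proper symmetric prior, apply (A.2) to the posterior of $(z_1,\dots,z_n)$, which lives on a subspace of dimension at most $n$. The induced prior is symmetric and log-concave, hence maximal at zero. So again $\bar D\le D(0)+2n<4n$.

For any log-concave prior, (A.2) at $\theta_0=\mathrm E\theta$ and Jensen's inequality for $-\log p_0$ give $p_D\le2p$. $\square$

For the corollary, put $L_i=V(-\eta_i)$ and $Z=\int e^{-D/2}$. The ratio of the density of $L$ given $\theta_0$ to its stationary density is
$$\frac{Ze^{D(\theta_0)/2}}{\operatorname{vol}\{\theta:V(z_i)\le L_i\text{ for all }i\}}.$$
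Let $B=\{D\le8n\}$. Markov's inequality gives $\pi(B)\ge1/2$, so $Z\le2e^{-\hat D/2}\operatorname{vol}B$.

With probability at least $1-\varepsilon/2$, all the exponentials $L_i-V\{z_i(\theta_0)\}$ exceed $\varepsilon/(2n)$. On this event, convexity shows that the set in the denominator contains $(1-s)\theta_0+sB$, with $s=\varepsilon/(8n^2)$. The ratio is then at most
$$\Lambda=2e^{\{D(\theta_0)-\hat D\}/2}s^{-p}.$$
Hence the law of $\theta^{(1)}$ is within $\varepsilon/2$ of a law whose density relative to $\pi$ is at most $2\Lambda$. After $j\tau_{ASIS}$ more iterations, the latter law is within $2^{-j}\sqrt{2\Lambda}$ of $\pi$. Take $j$ of order $\log(\Lambda/\varepsilon)$ and apply Theorem 1. $\square$

### A.2 PROOF OF PROPOSITION 1

We may take $n-k$ signed predictors equal to $\theta$ and $k$ equal to $-\theta$. Then $U=(n-k)V(\theta)+kV(-\theta)$ up to a constant, and the mode $\hat\theta\ge0$ satisfies $\Phi(-\hat\theta)=k/n$. Put
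$$\ell=1+\hat\theta\asymp\sqrt{\log(n/k)},\qquad\beta=\frac1{\ell\sqrt k},\qquad G=\{|\theta-\hat\theta|\le1/\ell\}.$$
On $G$ we have $\theta\ge-1$, and (A.1) gives $\lambda(\theta)\asymp\ell k/n$ and $U''\asymp\beta^{-2}$. By convexity, $\pi\asymp1/\beta$ on $[\hat\theta-\beta,\hat\theta+\beta]$, with tails decaying exponentially on the scale $\beta$. Thus $\mathrm E(\theta-\hat\theta)^2\le C\beta^2$. It follows that
$$b\le C\beta,\qquad|m-\hat\theta|\le C\beta,\qquad\pi(G^c)\le C/k.$$

*Upper bounds.* The posterior is itself a needle, so Lemma 3 and Cheeger's inequality give $\tau\le CM^2$. For the SA, $M=2+b\sqrt n/2\le C\beta\sqrt n$. For the AA, (5.4) gives $(n-k)\lambda(m)\le k\lambda(-m)+1/b$, so
$$M\le3+2bk\lambda(-m)\le C\sqrt k.$$
Lemma 1 gives the upper bound for ASIS.

*Lower bounds.* Let $f$ be $\theta$ clipped to $[\hat\theta,\hat\theta+\beta]$, so that $\operatorname{Var}f\ge c\beta^2$. In either expectation on the right of (5.1), with $g$ taking values in the range of $f$, the event $G^c$ contributes at most $C\beta^2/k$.

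Put $\kappa=\{1-V''(-1)\}/2\in(0,1/2)$. Among the observations with $z_i=\theta$, some set $I$ of at least $n/6$ falls in one of three cases.

*Case 1: $w_i>\kappa$ on $I$.* The next draw satisfies $T_i^w+w_i\theta'>0$, so $(\theta-\theta')_+\le\min_I\phi_i/\kappa$. Given $\theta$, the $\phi_i$ are independent, with
$$\Pr(\phi_i>s|\theta)=\Phi(\theta-s)/\Phi(\theta)\le e^{-s\lambda(\theta)}.$$
On $G$, therefore,
$$\mathrm E\{(\theta-\theta')_+^2|\theta\}\le C(k\ell)^{-2}=C\beta^2/k.$$
By (5.1) and the exchangeability of $(\theta,\theta')$, we get $\mathcal E_w(f)\le C\beta^2/k$.

*Case 2: $w_i<-\kappa$ on $I$.* The same argument applies to $(\theta'-\theta)_+$.

*Case 3: $|w_i|\le\kappa$ on $I$.* Let $\bar T$ and $\bar w$ be averages over $I$. Given $\theta$, the variable $\bar T$ has variance at most $6/n$ and mean $g(\theta)=(1-\bar w)\theta+\lambda(\theta)$. On $[-1,\infty)$ we have $g'\ge\kappa$. Hence $\tilde\theta=g^{-1}(\max\{\bar T,g(-1)\})$ has conditional mean squared error at most $C/n$ on $G$. Using $f(\tilde\theta)$ in (5.1) gives $\mathcal E_w(f)\le C/n+C\beta^2/k$.

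In all cases,
$$\frac{\mathcal E_w(f)}{\operatorname{Var}f}\le C\Big(\frac1{n\beta^2}+\frac1k\Big).$$
The AA falls under Case 1, so it needs only the second term. The SA needs only the first, since $\operatorname{Var}(\theta|\phi)=1/n$. As $n\beta^2\asymp n/\{k\log(n/k)\}$, Lemma 1 finishes the proof. $\square$

### A.3 PROOF OF THEOREM 2

(a) Take signed predictors $(\theta_1,-\epsilon\theta_1,\theta_2,-\epsilon\theta_2)$, adding zero rows if $n>4$. Then $\epsilon\theta_1$ and $\epsilon\theta_2$ are i.i.d. with density proportional to $\Phi(x/\epsilon)\Phi(-x)$. As $\epsilon\to0$, this converges in $L^1$ to the density proportional to $\Phi(-x)1\{x>0\}$.

When $\theta_1>0$, the error $\eta_1$ is a standard normal conditioned on an event of probability at least $1/2$. The same holds for $\eta_3$ when $\theta_2>0$. Hence $\epsilon\eta_1,\epsilon\eta_3\to0$ in probability, and
$$\Pr\big(1\{\theta_1>\theta_2\}\ne1\{\phi_1>\phi_3\}\big)\to0.$$

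Both algorithms move along $\theta\to\phi\to\phi'\to\theta'$, where $\phi'$ is a positive multiple of $\phi$. At stationarity, $(\theta',\phi')$ has the same law as $(\theta,\phi)$ (Liu and Wu 1999). Rescaling preserves the event $\phi_1>\phi_3$. So $1\{\theta_1>\theta_2\}$, which has mean $1/2$, changes in one iteration with probability tending to zero. Its autocorrelation at each fixed lag tends to one, and $\tau\to\infty$.

(b) Take $k$ signed predictors $\theta$, another $k$ equal to $-\theta$, and $n-2k$ equal to $R\theta$. Convexity gives $D\ge4k\log2$. For large $R$, (A.2) gives $\bar D\le D(1)+2\le Ck$. The upper bounds now follow from Theorem 1.

As $R\to\infty$, the posterior and its moments converge to those of the density proportional to $\{\Phi(\theta)\Phi(-\theta)\}^k$ on $\theta>0$. This density is maximal at zero, and since $V''<1$ it is at least its maximum times $e^{-k\theta^2}$. It is therefore bounded by $C\sqrt k$. Thus $f=\theta_+$ has $\operatorname{Var}f\ge c/k$ for large $R$.

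For the SA, $\mathcal E_{SA}(f)\le\operatorname{Var}(\theta|\phi)\le R^{-2}$. For the AA, the $k$ observations with predictor $-\theta$ give
$$\Pr(\theta'>\theta_++s|\theta)\le\Big\{\frac{\Phi(-\theta_+-s)}{\Phi(-\theta_+)}\Big\}^k\le e^{-k\lambda(0)s}.$$
So $\mathcal E_{AA}(f)\le C/k^2$. For large $R$, Lemma 1 yields $\tau_{ASIS}\ge ck$ and $\tau_{AA}\ge ck$. $\square$

### A.4 PROOF OF THEOREM 3

Inequality (5.5), and Lemma 3 with $S=\emptyset$, use only that $V$ is convex and decreasing. They therefore hold for $V=-\log\Psi$. Convexity and nonnegativity of $V$ give
$$V\{z_i(x)\}\ge\lambda\{z_i(m)\}\{a_i(m-x)\}_+.$$
By (5.3), $M\le2+8\sum_i\mathrm E_\nu V(z_i)$. The argument of (5.8) now gives conductance at least $c/(1+\bar D)$, and the upper bound follows. The proof that $\bar D<4n$ is unchanged.

For the lower bound, write $\theta=(u,v)$ and $N=n-4$. Take the signed predictors $-u,-v,Ru,Rv$, together with $N$ copies of $4(u+v)/N$. Without the two factors involving $R$, the likelihood already has exponential tails. So as $R\to\infty$, the posterior and its moments converge to those of the density proportional to
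$$\Psi(-u)\Psi(-v)\Psi\{4(u+v)/N\}^N,\qquad u,v>0.$$

Let $f=V(-u)=\log(1+e^u)$. Since $V(-\eta_1)-f$ is standard exponential, (5.1) gives $\mathcal E_{AA}(f)\le1$. Since $f$ is 1-Lipschitz in $u$,
$$\mathcal E_{SA}(f)\le\mathrm E(u-\phi_3/R)^2=\mathrm E\eta_3^2/R^2.$$
The posterior density of $\eta_3$ is at most a multiple of the logistic density, and the multiple stays bounded as $R\to\infty$. Hence $\mathcal E_{SA}(f)\to0$.

It remains to bound the limiting variance of $f$. Put $s=u+v$. On the positive quadrant,
$$e^{-s}/4\le\Psi(-u)\Psi(-v)\le e^{-s}.$$
Given $s$, the density of $u$ is thus at most $4/s$. Since $df/du\ge1/2$, we obtain $\operatorname{Var}(f|s)\ge s^2/768$.

The unnormalized density of $s$ lies between $1/4$ and $1$ times $se^{-s}\Psi(4s/N)^N$. The latter function increases on $(0,N/4]$, because $4\Psi(-1)>1$. Hence $\Pr(s<N/8)\le4\Pr(s\ge N/8)$, and $\operatorname{Var}f\ge cN^2$. Lemma 1 completes the proof. $\square$

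### A.5 PROOF OF THEOREM 4

Apply Theorem 5 with $\xi=\xi_n$. By (A.1),
$$1/V''(\xi)\asymp nV(\xi)\asymp\sqrt{n/\log n}.$$
Put $B_i=\mathrm EV(z_i)-V(\mu_i)\ge0$, so that $\sum_iB_i=p_D/2$.

Each $z_i$ is log-concave, and so
$$\Pr(|z_i-\mu_i|>t\sigma_i)\le e^{1-t},\qquad t>1 \tag{A.3}$$
(Lovász and Vempala 2007, lemma 5.7). Thus $\mathrm E(z_i-\mu_i)^4\le C\sigma_i^4$, and Hölder's inequality gives $\mathrm E|z_i-\mu_i|\ge c\sigma_i$. Taylor's formula and the monotonicity of $V''$ then give
$$B_i\ge\tfrac12V''(\mu_i)\,\mathrm E(\mu_i-z_i)_+^2\ge\tfrac18V''(\mu_i)(\mathrm E|z_i-\mu_i|)^2\ge cV''(\mu_i)\sigma_i^2. \tag{A.4}$$

Suppose $i\in S$. Then $V''(\mu_i)\ge V''(\xi)\ge c/n$. By (A.3) and (A.4),
$$\mathrm E(z_i-\xi)_+^2\le\mathrm E(z_i-\mu_i-\sigma_i\log n)_+^2\le2e\sigma_i^2/n\le CB_i.$$

Suppose $i\notin S$, so that $\xi-\mu_i<\sigma_i\log n$. By (2.2), $|(\sqrt V)'|\le\sqrt{V''/2}$, and the right side is decreasing. Therefore
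$$\sqrt{V(\mu_i)}\le\sqrt{V(\xi)}+\sigma_i(\log n)\sqrt{V''(\mu_i)/2},$$
which is trivially true when $\mu_i\ge\xi$. By (A.4),
$$\mathrm EV(z_i)=V(\mu_i)+B_i\le2V(\xi)+CB_i\log^2n.$$

Summing over $i$ gives $K\le C\{\sqrt{n/\log n}+p_D\log^2n\}$. The bound $p_D\le2p$ was proved in Appendix A.1. $\square$

## REFERENCES

Albert, J. H., and Chib, S. (1993), "Bayesian Analysis of Binary and Polychotomous Response Data," *Journal of the American Statistical Association*, 88, 669–679.

Ascolani, F., and Zanella, G. (2025), "Mixing Times of Data-Augmentation Gibbs Samplers for High-Dimensional Probit Regression," arXiv:2505.14343.

Chakraborty, S., and Khare, K. (2017), "Convergence Properties of Gibbs Samplers for Bayesian Probit Regression With Proper Priors," *Electronic Journal of Statistics*, 11, 177–210.

Damien, P., Wakefield, J., and Walker, S. (1999), "Gibbs Sampling for Bayesian Non-Conjugate and Hierarchical Models by Using Auxiliary Variables," *Journal of the Royal Statistical Society, Ser. B*, 61, 331–344.

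Johndrow, J. E., Smith, A., Pillai, N., and Dunson, D. B. (2019), "MCMC for Imbalanced Categorical Data," *Journal of the American Statistical Association*, 114, 1394–1403.

Kannan, R., and Narayanan, H. (2012), "Random Walks on Polytopes and an Affine Interior Point Method for Linear Programming," *Mathematics of Operations Research*, 37, 1–20.

Klartag, B. (2017), "Needle Decompositions in Riemannian Geometry," *Memoirs of the American Mathematical Society*, 249; arXiv:1408.6322.

Lawler, G. F., and Sokal, A. D. (1988), "Bounds on the $L^2$ Spectrum for Markov Chains and Markov Processes: A Generalization of Cheeger's Inequality," *Transactions of the American Mathematical Society*, 309, 557–580.

Lee, H., and Zhang, K. (2024), "Fast Mixing of Data Augmentation Algorithms: Bayesian Probit, Logit, and Lasso Regression," arXiv:2412.07999.

Liu, J. S., Wong, W. H., and Kong, A. (1994), "Covariance Structure of the Gibbs Sampler With Applications to the Comparisons of Estimators and Augmentation Schemes," *Biometrika*, 81, 27–40.

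Liu, J. S., and Wu, Y. N. (1999), "Parameter Expansion for Data Augmentation," *Journal of the American Statistical Association*, 94, 1264–1274.

Lovász, L., and Simonovits, M. (1993), "Random Walks in a Convex Body and an Improved Volume Algorithm," *Random Structures & Algorithms*, 4, 359–412.

Lovász, L., and Vempala, S. (2007), "The Geometry of Logconcave Functions and Sampling Algorithms," *Random Structures & Algorithms*, 30, 307–358.

Mak, X., and Hobert, J. P. (2026), "Extensions of the Solidarity Principle of the Spectral Gap for Gibbs Samplers to Their Blocked and Collapsed Variants," arXiv:2601.06745.

Meng, X.-L., and van Dyk, D. A. (1998), "Fast EM-Type Implementations for Mixed Effects Models," *Journal of the Royal Statistical Society, Ser. B*, 60, 559–578.

Natarovskii, V., Rudolf, D., and Sprungk, B. (2021), "Quantitative Spectral Gap Estimate and Wasserstein Contraction of Simple Slice Sampling," *The Annals of Applied Probability*, 31, 806–825.

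Papaspiliopoulos, O., Roberts, G. O., and Sköld, M. (2007), "A General Framework for the Parametrization of Hierarchical Models," *Statistical Science*, 22, 59–73.

Qin, Q., and Hobert, J. P. (2019), "Convergence Complexity Analysis of Albert and Chib's Algorithm for Bayesian Probit Regression," *The Annals of Statistics*, 47, 2320–2347.

Qin, Q., Ju, N., and Wang, G. (2023), "Spectral Gap Bounds for Reversible Hybrid Gibbs Chains," arXiv:2312.12782.

Roberts, G. O., and Rosenthal, J. S. (1999), "Convergence of Slice Sampler Markov Chains," *Journal of the Royal Statistical Society, Ser. B*, 61, 643–660.

Roy, V., and Hobert, J. P. (2007), "Convergence Rates and Asymptotic Standard Errors for Markov Chain Monte Carlo Algorithms for Bayesian Probit Regression," *Journal of the Royal Statistical Society, Ser. B*, 69, 607–623.

Sampford, M. R. (1953), "Some Inequalities on Mill's Ratio and Related Functions," *The Annals of Mathematical Statistics*, 24, 130–132.

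Spiegelhalter, D. J., Best, N. G., Carlin, B. P., and van der Linde, A. (2002), "Bayesian Measures of Model Complexity and Fit," *Journal of the Royal Statistical Society, Ser. B*, 64, 583–639.

van Dyk, D. A., and Meng, X.-L. (2001), "The Art of Data Augmentation," *Journal of Computational and Graphical Statistics*, 10, 1–111.

Yu, Y., and Meng, X.-L. (2011), "To Center or Not to Center: That Is Not the Question—An Ancillarity–Sufficiency Interweaving Strategy (ASIS) for Boosting MCMC Efficiency," *Journal of Computational and Graphical Statistics*, 20, 531–570.

Zens, G., Frühwirth-Schnatter, S., and Wagner, H. (2024), "Ultimate Pólya Gamma Samplers—Efficient MCMC for Possibly Imbalanced Binary and Categorical Data," *Journal of the American Statistical Association*, 119, 2548–2559.
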